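\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\TC}{\mathit{TC}}

\title{\bf Computable and Noncomputable Preference Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the revision of one strict partial order by another, where the orders may be infinite and may conflict arbitrarily. A revision is \emph{minimal} if its symmetric difference with the original order is minimal under inclusion. We show that a single first-order formula defines a minimal revision for every pair of orders. For orders given by equality and rational-order constraints, we then determine which AGM postulates a computable minimal operator can satisfy: all of them except superexpansion. The other postulates hold together for an operator that computes formulas from formulas. In contrast, there is a fixed pair of rational-order formulas on which \emph{every} minimal operator satisfying superexpansion returns an undecidable relation. Moreover, no constraint language with an infinite domain and a decidable theory is closed under such an operator.
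\end{abstract}

\section{Introduction}

Preferences tell a database system which answers its user would most like to see. In the relational approach \cite{Ch03,Kie02} they form a binary relation on tuples, which is specified by a formula and is normally a strict partial order (SPO). Since attribute domains are infinite, the relation is usually infinite too. When the user changes her mind, the system has to come up with a new formula.

Chomicki and Song \cite{CS05} formalized this task. An \emph{original} order $P$ is confronted with a \emph{revising} order $R$, and one looks for an order that contains $R$ and differs from $P$ as little as possible. They compose the two relations and give conditions under which the composition has no cycle. Those conditions are easily violated.

\begin{example}\label{ex:car}
Over the schema $\mathit{Car}(\mathit{Make},\mathit{Year})$, let $P$ prefer newer cars:
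\[(m,y)\,P\,(m',y')\ \equiv\ y>y'.\]
After two test drives the user adds one preference: $a=(\mathrm{VW},1999)$ is better than $b=(\mathrm{Kia},2002)$. Withdrawing the pair $(b,a)$ does not help, because $b$ remains better than every car from 2000, and those remain better than $a$. Infinitely many preferences have to go, and there are infinitely many ways to select them.
\end{example}

This raises two questions. First, \emph{can a minimal revision always be described by a formula?} For conflicting orders, \cite{Ch07} leaves this to future work. Second, \emph{can the selection among minimal revisions be both rational and effective?} The usual standard of rationality is the list of eight AGM postulates of belief revision \cite{AGM85}, which has been adapted to orders on a finite set in \cite{HW21}. On a finite set, computability is automatic. For the infinite relations used in preference queries it turns out to be the main obstacle.

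We answer both questions. Below, an \emph{ERO formula} is one built from equality and rational-order constraints, the constraints used in \cite{CS05}.
\begin{enumerate}
\item One first-order formula in $P$ and $R$ defines a minimal revision for all SPOs $P$ and $R$ on any domain (Theorem~\ref{th:min}). Another does the same within the class of interval orders (Theorem~\ref{th:io}).
\item For SPOs given by ERO formulas, there is a computable operator that returns an ERO formula for a minimal revision and satisfies every AGM postulate other than superexpansion. It returns the least SPO revisions of \cite{CS05} whenever they exist (Theorem~\ref{th:comp}).
\item Superexpansion cannot be achieved, even if vacuity and subexpansion are given up. There are two fixed SPOs, given by rational-order formulas, whose revision by any minimal operator satisfying superexpansion is as hard as the halting problem (Theorem~\ref{th:noncomp}). Nothing is assumed about how the result is represented.
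\item A constraint language with an infinite domain that is closed under a minimal operator satisfying superexpansion defines full arithmetic (Theorem~\ref{th:arith}).
\end{enumerate}
Items 2 and 3 are the main result. Together they say that, for ERO preferences, a set of AGM postulates can be satisfied by a computable minimal operator if and only if it omits superexpansion.

\section{Basic notions}

\subsection{Preference relations}

A \emph{preference relation} is a set $E$ of pairs of tuples over a fixed schema. We write $x\,E\,y$ for $(x,y)\in E$, and say that $x$ is \emph{above} $y$ and $y$ is \emph{below} $x$. The transitive closure of $E$ is $\TC(E)$, and $x\,E^{=}\,y$ means that $x\,E\,y$ or $x=y$. The relation $E$ is
\begin{itemize}
\item an \emph{SPO} if it is irreflexive and transitive;
\item \emph{acyclic} if $\TC(E)$ is an SPO, and \emph{cyclic} otherwise;
\item an \emph{interval order} if it is irreflexive, and $x\,E\,y$ and $x'\,E\,y'$ imply $x\,E\,y'$ or $x'\,E\,y$ (such a relation is an SPO);
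\item a \emph{weak order} if it is an SPO whose complement is transitive.
\end{itemize}
The \emph{prioritized composition} of $R$ and $P$ is $R\rhd P=R\cup(P\setminus R^{-1})$. The \emph{winnow} operator \cite{Ch03} maps a finite set $r$ of tuples to the set $\omega_E(r)$ of those members of $r$ that have no member of $r$ above them.

\subsection{Constraint languages}

A \emph{constraint language} is given by a first-order structure. A relation is \emph{definable} if it is defined by a first-order formula, in which domain elements may occur as constants.

The ERO language has two domains: a countably infinite set with equality, and the rationals $\mathbb Q$ with their order. A \emph{rational-order formula} uses only the second. As in \cite{CS05}, any two variables over the same domain may be compared.

For a finite set $K$ of constants, a \emph{$K$-cell} is an orbit of the group of automorphisms fixing every element of $K$, acting on tuples of a given length and type. Pairs of tuples, and lists of pairs, are treated as longer tuples. We use the following standard facts \cite{KKR95}.
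\begin{itemize}
\item There are finitely many $K$-cells of each length and type, and one can compute a quantifier-free formula and a sample point for each.
\item The relations definable with constants from $K$ are exactly the unions of $K$-cells.
\item First-order operations and transitive closure can be performed effectively on such unions. In particular, inclusion and acyclicity of ERO relations are decidable.
\end{itemize}

\subsection{Preference revision}

\begin{definition}
Let $P$ and $R$ be SPOs over the same schema. A \emph{revision} of $P$ with $R$ is an SPO $T\supseteq R$. It is \emph{minimal} if no revision $T'$ satisfies $T'\ominus P\subsetneq T\ominus P$, where $\ominus$ is symmetric difference.
\end{definition}

This is the closeness order of \cite{CS05}. We will use it in the form
\begin{equation}\label{eq:close}
T'\ominus P\subseteq T\ominus P\quad\Longleftrightarrow\quad T\cap P\subseteq T'\subseteq T\cup P.
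\end{equation}
The SPO refinements and overriding revisions of \cite{CS05} are the revisions that contain $P\cup R$ and $R\rhd P$, respectively. When one of these kinds exists, $R\rhd P$ is acyclic and $\TC(R\rhd P)$ is the least revision of that kind.

\begin{definition}
An \emph{operator} for a constraint language assigns a revision $P\circ R$ to each pair of definable SPOs $P,R$ over a common schema. It is \emph{minimal} if $P\circ R$ is always a minimal revision, and \emph{closed} if $P\circ R$ is always definable.
\end{definition}

To read the AGM postulates in this setting, take transitive closure as logical consequence and acyclicity as consistency (compare \cite{HW21}). Four postulates are built into the notion of operator. The result is transitive (closure), contains $R$ (success), is irreflexive (consistency), and depends only on the given relations (extensionality). The other four are as follows.
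\begin{itemize}
\item \emph{Inclusion}: $P\circ R\subseteq\TC(P\cup R)$.
\item \emph{Vacuity}: if $P\cup R$ is acyclic, then $\TC(P\cup R)\subseteq P\circ R$.
\item \emph{Superexpansion}: if $R\subseteq R'$ and $(P\circ R)\cup R'$ is acyclic, then
\[P\circ R'\subseteq\TC((P\circ R)\cup R').\]
\item \emph{Subexpansion}: under the same assumptions,
\[\TC((P\circ R)\cup R')\subseteq P\circ R'.\]
\end{itemize}
Here $P,R,R'$ range over definable SPOs. The last two postulates concern a user who strengthens $R$ without contradicting the result. Subexpansion says that she loses no preference by doing so. Superexpansion says that she gains only those that follow by transitivity.

The postulates do not imply minimality. They all hold for the operator that returns $\TC(P\cup R)$ if this is an SPO, and otherwise forgets $P$ and returns $R$.

\section{Preservation of order axioms}

The results of this section hold for arbitrary relations on arbitrary domains.

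\subsection{Strict partial orders}

\begin{definition}
For SPOs $P$ and $R$, define
\[x\,(P\star R)\,y\ \equiv\ \forall u,v.\ (u\,R^{=}\,x\wedge y\,R^{=}\,v)\Rightarrow(u\,P\,v\vee u\,R\,v).\]
\end{definition}

This formula extends a deletion rule of Chatel, Pilaud and Pons \cite{CPP19}, discussed in Section~\ref{sec:related}.

\begin{lemma}\label{lem:star}
For all SPOs $P$ and $R$, the relation $P\star R$ is an SPO. It is the greatest transitive relation $E$ with $R\subseteq E\subseteq P\cup R$.
\end{lemma}
\begin{proof}
Let $T=P\star R$. Taking $u=x$ and $v=y$ gives $T\subseteq P\cup R$, so $T$ is irreflexive. Let $E$ be as in the statement. If $u\,R^{=}\,x\,E\,y\,R^{=}\,v$, then $(u,v)\in E\subseteq P\cup R$. Thus $E\subseteq T$, and in particular $R\subseteq T$.

Since $R^{=}$ is transitive,
\begin{equation}\label{eq:widen}
u\,R^{=}\,x\,T\,y\,R^{=}\,v\quad\text{implies}\quad u\,T\,v.
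\end{equation}
Now suppose that $x\,T\,y\,T\,z$, $u\,R^{=}\,x$ and $z\,R^{=}\,v$. By \eqref{eq:widen}, both $(u,y)$ and $(y,v)$ are in $T$. If one of them is in $R$, then \eqref{eq:widen} gives $(u,v)\in T\subseteq P\cup R$. Otherwise both are in $P$, and so is $(u,v)$. Hence $x\,T\,z$.
\end{proof}

\begin{lemma}\label{lem:char}
A revision $T$ of $P$ with $R$ is minimal if and only if
\[\text{\rm(a)}\ \ T=\TC(R\cup(T\cap P))\qquad\text{and}\qquad\text{\rm(b)}\ \ T=P\star T.\]
\end{lemma}
\begin{proof}
The right-hand sides of (a) and (b) are revisions lying between $T\cap P$ and $T\cup P$. By \eqref{eq:close}, they equal $T$ if $T$ is minimal. Conversely, let $T'$ be a revision between $T\cap P$ and $T\cup P$. Condition (a) gives $T\subseteq T'$. Then Lemma~\ref{lem:star} and (b) give $T'\subseteq P\star T=T$.
\end{proof}

\begin{theorem}\label{th:min}
For all SPOs $P$ and $R$, the minimal revisions of $P$ with $R$ are exactly the relations
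\[P\star\TC(R\cup S),\qquad\text{where $S\subseteq P$ and $R\cup S$ is acyclic.}\]
In particular, $P\star R$ is a minimal revision, and it is the only one contained in $P\cup R$. Thus every constraint language has a closed minimal operator.
\end{theorem}
\begin{proof}
Let $G=\TC(R\cup S)$ and $T=P\star G$. Since $S\subseteq T\cap P$ and $T\subseteq G\cup P$, condition (a) holds. The SPO $P\star T$ lies between $G$ and $P\cup T=P\cup G$, so it is contained in $T$ by Lemma~\ref{lem:star}. This gives (b). Conversely, by (a) and (b), a minimal revision $T$ is obtained from $S=T\cap P$.

The choice $S=\emptyset$ gives $P\star R$. If $T\subseteq P\cup R$ is a minimal revision, then $T\subseteq P\star R\subseteq T\cup P$, so $T=P\star R$ by \eqref{eq:close}.
\end{proof}

No SPO is closer to the union $P\cup R$ than $P\star R$ is, since such an SPO would lie strictly above $P\star R$ and within $P\cup R$. So the same formula also solves the version of the problem in \cite{Ch07}, where distance is measured from the union.

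\begin{example}
In Example~\ref{ex:car}, $R=\{(a,b)\}$. The order $P\star R$ adds $(a,b)$. It withdraws the preference for $b$ over cars with $1999\le y<2002$, and the preference over $a$ for cars with $1999<y\le2002$. Everything else is unchanged.
\end{example}

\begin{example}\label{ex:vac}
The operator $\star$ violates vacuity. Following \cite{CS05}, let $P$ prefer the newer of two cars of the same make, and let $R$ prefer a VW to any other make of the same year. The union is acyclic. But each pair of $P$, combined with $R$, implies a comparison between cars that differ in both make and year. Hence $P\star R=R$.
\end{example}

\subsection{Weak orders and interval orders}

If $R$ is a weak order, then $R\rhd P$ is an SPO, and it is a weak order if $P$ is one too \cite{CS05}. It contains every SPO between $R$ and $P\cup R$, so in this case $P\star R=R\rhd P$. For interval orders we use a different formula.

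\begin{theorem}\label{th:io}
There is a first-order formula in $P$ and $R$ that, for all interval orders $P$ and $R$, defines a revision which is an interval order and is minimal among such revisions.
\end{theorem}
\begin{proof}
Put $D_E(x)=\{y:x\,E\,y\}$ and $U_E(y)=\{x:x\,E\,y\}$. An irreflexive relation $E$ is an interval order iff the sets $D_E(x)$ form a chain under inclusion, and also iff the sets $U_E(y)$ do. Let $W=P\cup R$ and define
\[x\,G\,y\ \equiv\ \forall x'.\ D_R(x)\subseteq D_R(x')\Rightarrow x'\,W\,y.\]
Then $R\subseteq G\subseteq W$. The set $D_G(x)$ grows with $D_R(x)$, so $G$ is an interval order.

Write $y\sqsubseteq y'$ if $U_G(y)\subsetneq U_G(y')$, or if these sets are equal and $U_P(y)\subseteq U_P(y')$. This is a total preorder. Define
\[x\,T\,y\ \equiv\ \forall y'.\ y\sqsubseteq y'\Rightarrow x\,W\,y'.\]
Then $G\subseteq T\subseteq W$. The set $U_T(y)$ grows along $\sqsubseteq$, so $T$ is an interval order.

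Suppose that an interval order $T'\supseteq R$ is closer to $P$. By \eqref{eq:close}, $T\subsetneq T'\subseteq W$. Take $(x,y)\in T'\setminus T$, and $y'\sqsupseteq y$ with $(x,y')\notin W$. Since $(x,y)\notin R$, we have $x\in U_P(y)\setminus U_P(y')$. Therefore $y\sqsubseteq y'$ forces the existence of some $z\in U_G(y')\setminus U_G(y)$. By the definition of $G$, there is $z'$ with $D_R(z)\subseteq D_R(z')$ and $(z',y)\notin W$. Also $z'\,G\,y'$. So $T'$ contains $(x,y)$ and $(z',y')$, but neither $(x,y')$ nor $(z',y)$, a contradiction.
\end{proof}

\section{Computable revision}

In this section all given relations are defined by ERO formulas. To avoid the behavior in Example~\ref{ex:vac}, we retain original preferences one cell at a time.

\begin{definition}
Let $K$ be a finite set containing the constants of the SPOs $P$ and $R^*$. A union $S\subseteq P$ of $K$-cells is \emph{$K$-saturated for $R^*$} if $R^*\cup S$ is acyclic and $R^*\cup S\cup O$ is cyclic for every $K$-cell $O\subseteq P\setminus S$.
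\end{definition}

A union of $K$-cells of $P$ that forms no cycle with $R^*$ can be effectively extended to a saturated one, by trying the cells in turn. The next lemma shows that the result yields a minimal revision. Crucially, it does so also for every suborder of $R^*$ that rules out the same \emph{small} sets of pairs.

\begin{lemma}\label{lem:sat}
Given $P$, $R^*$, $K$ and a set $S$ that is $K$-saturated for $R^*$, one can compute a number $N$ with the following property. Let $R\subseteq R^*$ be an SPO such that, for all $F\subseteq P$ with $|F|\le N$,
\begin{equation}\label{eq:small}
R^*\cup S\cup F\text{ is cyclic}\quad\Longrightarrow\quad R\cup S\cup F\text{ is cyclic}.
\end{equation}
Then $T=\TC(R\cup S)$ is a minimal revision of $P$ with $R$. If $R\rhd P$ is acyclic, then $T=\TC(R\rhd P)$.
\end{lemma}
\begin{proof}
For an SPO $E$ and pairs $(x,y),(x',y')\in P$, say that there is an \emph{$E$-link} from the first pair to the second if $y\,E^{=}\,x'$. For $F\subseteq P$, the relation $E\cup F$ is cyclic iff the $E$-links among the members of $F$ contain a directed cycle, possibly a loop.

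Let $G=\TC(R^*\cup S)$. A \emph{circuit} is a list of $m\ge1$ distinct pairs $e_i=(x_i,y_i)\in P$, indexed modulo $m$, such that there is a $G$-link from $e_i$ to $e_j$ exactly when $j\equiv i+1$. A shortest cycle of $G$-links within a given set is a circuit. Say that the circuit \emph{excludes} $e_i$ if $(y_{i-1},x_{i+1})\notin P$.

Every circuit excludes one of its pairs. Otherwise $x_{i-1}\,P\,y_{i-1}\,P\,x_{i+1}$ would hold for all $i$, and $P$ would be cyclic.

By saturation, every $K$-cell $O\subseteq P\setminus S$ contains a circuit, and we can find one by enumeration. It excludes some pair of $O$. Automorphisms fixing $K$ preserve $P$ and $G$ and act transitively on $O$. Hence \emph{every} pair of $O$ is excluded by a circuit of the same length. Let $N\ge1$ bound the lengths found for the finitely many cells.

Now let $R$ and $T$ be as in the statement, so that $T\subseteq G$. Condition (a) of Lemma~\ref{lem:char} holds because $S\subseteq T\cap P$. To prove (b), suppose that $e\in(P\star T)\setminus T$. Then $e\in P\setminus S$, so $e=e_i$ is excluded by a circuit $F$ of length $m\le N$. By \eqref{eq:small}, the $T$-links on $F$ contain a cycle. They are among the $G$-links, which form a single cycle, so every $G$-link on $F$ is a $T$-link. In particular,
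\[y_{i-1}\,T^{=}\,x_i\quad\text{and}\quad y_i\,T^{=}\,x_{i+1}.\]
If $m=1$, this gives a cycle in the SPO $P\star T$, which is impossible. If $m\ge2$, the definition of $\star$ gives $(y_{i-1},x_{i+1})\in P\cup T$. This pair is not in $P$, because $e_i$ is excluded. It is not in $T$, because there is no $G$-link from $e_{i-1}$ to $e_{i+1}$. This contradiction proves (b).

Finally, suppose that $R\rhd P$ is acyclic. As $R\cup S$ is acyclic, $R\cup S\subseteq R\rhd P$. Let $e\in P\setminus S$, and take a circuit $F$ of length at most $N$ containing $e$. By \eqref{eq:small}, $F\not\subseteq R\rhd P$, so some member of $F$ is in $R^{-1}$. That member has a $G$-link to itself, so it is the only member of $F$. Thus $e\in R^{-1}$, and $R\cup S=R\rhd P$.
\end{proof}

Taking $R^*=R$, a single saturation already gives a minimal revision that respects vacuity. It need not give subexpansion, since different revising orders bring different constants and hence different cells. To coordinate the choices, we make all revising orders face the same sequence of offers.

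\begin{theorem}\label{th:comp}
The ERO language has a closed minimal operator $\circ$ that satisfies inclusion, vacuity and subexpansion, and for which a formula defining $P\circ R$ can be computed from formulas defining $P$ and $R$. Moreover, $P\circ R=\TC(R\rhd P)$ whenever $R\rhd P$ is acyclic.
\end{theorem}
\begin{proof}
For the given schema, fix an effective enumeration $R_1,R_2,\ldots$ of all ERO formulas that define SPOs, and an effective enumeration of all finite sets of pairs. Replace the formula for $P$ by the first equivalent $R_j$. Start with $S=\emptyset$ and perform the following round for $i=1,2,\ldots$
\begin{enumerate}
\item If $R_i\cup S$ is cyclic, end the round.
\item Let $K$ consist of the constants in the formulas for $P$, $R_i$ and $S$. By a fixed procedure, extend $S$ to a set $S'$ that is $K$-saturated for $R_i$, and compute the number $N$ of Lemma~\ref{lem:sat} for $S'$.
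\item If $R\cup S'$ is cyclic, end the round. Otherwise replace $S$ by $S'$.
\item Call $F\subseteq P$ \emph{eligible} if $|F|\le N$, $R_i\cup S\cup F$ is cyclic, and $R\cup S\cup F$ is acyclic. If an eligible set exists, add the first one to $S$ and end the round.
\item If $R\subseteq R_i$, stop and return $\TC(R\cup S)$.
\end{enumerate}

\emph{Effectiveness.} The set $S$ is always given by an ERO formula. In step 4, eligibility of a given set is decidable. It is also invariant under automorphisms fixing the constants of $P$, $R$, $R_i$ and $S$. So existence can be decided by testing one list of $N$ pairs, with repetitions allowed, from each cell. If an eligible set exists, enumeration finds the first one. Every test involving $R$ depends only on the relation $R$ and not on its formula, so the procedure is extensional.

\emph{Termination and minimality.} The set $S$ only grows, and $R\cup S$ stays acyclic. If the run reaches a round with $R_i=R$, it passes steps 1 and 3, finds no eligible set, and stops. In whichever round it stops, the assumptions of Lemma~\ref{lem:sat} hold with $R^*=R_i$. Hence the result is minimal, and equals $\TC(R\rhd P)$ if $R\rhd P$ is acyclic. Vacuity is a special case of this, and inclusion is immediate.

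\emph{Subexpansion.} Let $R\subseteq R'$ with $(P\circ R)\cup R'$ acyclic. Let $S^*$ be the final value of $S$ in the run for $R$. Then $R'\cup S^*$ is acyclic. We show by induction on the steps that the runs for $R$ and $R'$ coincide until the run for $R$ stops.

Steps 1 and 2 do not involve the revising order. In step 3, a set $S'$ rejected for $R$ is rejected for the larger $R'$. A set accepted for $R$ is contained in $S^*$, so it is accepted for $R'$. In step 4, every set eligible for $R'$ is eligible for $R$. The first set eligible for $R$, if there is one, is contained in $S^*$, so it is eligible for $R'$. Thus both runs add the same set, or neither adds one. In step 5, if the run for $R'$ stops, then $R\subseteq R'\subseteq R_i$, and the run for $R$ stops too.

So the run for $R'$ reaches $S=S^*$. Its result is transitive and contains $R'\cup S^*$, hence also $\TC((P\circ R)\cup R')$.
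\end{proof}

\section{Noncomputable revision}

In the last proof, the run for $R'$ may continue after the run for $R$ has stopped, and may then recover more of $P$. This is what superexpansion forbids. We now show that no other algorithm can do better. The first step is that superexpansion forces a minimal operator to retain certain preferences.

A set of tuples is \emph{upper} in an order if it contains everything above its members, and \emph{lower} if it contains everything below its members.

\begin{lemma}\label{lem:force}
In any constraint language, let $\circ$ be a minimal operator satisfying superexpansion. Let $T=P\circ R$ and $x\,P\,y$. Suppose that there are disjoint definable sets $A\ni x$ and $B\ni y$ such that, in $T$,
\begin{itemize}
\item $A$ is upper and has no element below $x$;
\item $B$ is lower and has no element above $y$.
\end{itemize}
Then $x\,T\,y$.
\end{lemma}
\begin{proof}
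First observe that if $A$ is upper and $B$ is lower in an SPO $E$, then $E\cup(A\times B)$ is an SPO. Indeed, composing a pair of $A\times B$ with a pair of $E$, on either side, gives a pair of $A\times B$, and two pairs of $A\times B$ cannot be composed.

Suppose that $(x,y)\notin T$, and put $W=(A\times B)\setminus\{(x,y)\}$. We claim that $E\cup W$ is an SPO for every SPO $E\subseteq T$. By the observation, it suffices to show that no $z$ has both $(x,z)$ and $(z,y)$ in $E\cup W$. If such a $z$ were in $A$, then $x\,E\,z$, contrary to the assumption on $A$. The case $z\in B$ is symmetric. If $z\notin A\cup B$, then $x\,E\,z\,E\,y$, contrary to $(x,y)\notin T$.

Thus $R'=R\cup W$ is a definable SPO, and $T\cup R'=T\cup W$ is an SPO. By superexpansion, $T'=P\circ R'$ satisfies
\[W\subseteq T'\subseteq T\cup W.\]
Hence $(x,y)\notin T'$, and $A$ is upper and $B$ is lower in $T'$. By the observation, $T'\cup\{(x,y)\}=T'\cup(A\times B)$ is an SPO. It contains $R'$ and is closer to $P$ than $T'$ is, contradicting minimality.
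\end{proof}

Next we encode graphs as revision problems. Given a definable directed graph $(V,\to)$, form two copies $v^+$ and $v^-$ of each node by appending one of two fixed constants. Put
\[P_V=\{(v^+,v^-):v\in V\},\qquad R_V=\{(v^-,w^+):v\to w\}.\]
Neither relation has two consecutive pairs, so both are SPOs.

Rational-order constraints cannot count, because no successor function is definable from them. The idea of the next proof is to make the operator \emph{choose} such a function when it resolves conflicts. Whichever function it chooses, transitivity then runs a counter machine on it.

\begin{theorem}\label{th:noncomp}
There are SPOs $P$ and $R$, defined by rational-order formulas over a schema with seven attributes, with the following property. For every minimal operator $\circ$ for the rational-order or the ERO language that satisfies superexpansion, the halting problem is Turing reducible to the relation $P\circ R$.
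\end{theorem}
\begin{proof}
We use a machine with two counters and states $1,\ldots,s$, where $s$ is the halting state. Every other state either increments a counter, or tests a counter and decrements it if it is positive. The next state depends on the current state and on the outcome of the test. By \cite[Chapter 14]{Min67}, we can fix such a machine for which the halting problem reduces to
\[H=\{n:\text{the machine halts from state $1$ with counters $(n,0)$}\}.\]

\emph{The orders.} A \emph{configuration} is a tuple $c=(q,a_1,b_1,a_2,b_2)$ of rationals in which $q$ is a state. Its \emph{key} is $b_i$ if $q$ increments counter $i$, is $a_i$ if $q$ tests counter $i$, and is $a_1$ if $q=s$. A \emph{node} is a tuple $v=(c,z)$ in which the rational $z$, called the \emph{value} of $v$, is greater than the key of $c$. The node is \emph{halting} if $q=s$.

The \emph{next configuration} of a node that is not halting is obtained from $c$ as follows, with the state updated according to the instruction.
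\begin{itemize}
\item If $q$ increments counter $i$, replace $b_i$ by $z$.
\item If $q$ tests counter $i$ and $a_i=b_i$, replace both by $z$ and take the branch for zero.
\item If $q$ tests counter $i$ and $a_i\ne b_i$, replace $a_i$ by $z$ and take the other branch.
\end{itemize}
A node $w$ \emph{follows} $v$ if its configuration is the next configuration of $v$. In that case the sum $a_1+b_1+a_2+b_2$ is strictly larger in $w$ than in $v$. Two nodes \emph{clash} if they have equal keys and different values.

Let $V$ be the set of nodes, and let $v\to w$ if $w$ follows $v$ or clashes with it. This graph is defined by a rational-order formula. Form $v^+$ and $v^-$ by appending $1$ and $-1$, and let $t=(0,\ldots,0)$. Put
\[P=P_V,\qquad R=R_V\cup\{(v^-,t):v\text{ is halting}\}.\]
The relation $R$ still has no two consecutive pairs, so it is an SPO.

Let $T=P\circ R$, and call a node $v$ \emph{kept} if $v^+\,T\,v^-$. By Lemma~\ref{lem:char}(a),
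\begin{equation}\label{eq:gen}
T=\TC\bigl(R\cup\{(v^+,v^-):v\text{ is kept}\}\bigr).
\end{equation}
Kept nodes $v$ and $w$ cannot clash, since $v^+,v^-,w^+,w^-$ would form a cycle.

\emph{Claim.} Let $v_0,\ldots,v_k$, with $k\ge0$, be nodes such that each $v_{j+1}$ follows $v_j$ and $v_k$ is halting. If $v_1,\ldots,v_k$ are kept and $v_0$ clashes with no kept node, then $v_0$ is kept.

Suppose that $v_0$ is not kept. Consider the set
\[B=\{t\}\cup\{v_j^-:0\le j\le k\}\cup\{w^+:v_j\to w\text{ for some }j\}.\]
It is definable, using the entries of $v_0,\ldots,v_k$ as constants.

We check that $B$ is lower in $T$. By \eqref{eq:gen}, it is enough to show that $w^-\in B$ whenever $v_j\to w$ and $w$ is kept. Such a $w$ does not clash with $v_j$, so it follows $v_j$, and $j<k$. The kept nodes $w$ and $v_{j+1}$ have the same configuration and do not clash. Hence $w=v_{j+1}$ and $w^-\in B$.

Also $v_0^+\notin B$. Indeed, $v_0$ clashes with no $v_j$, and it follows no $v_j$ because the sum increases. Let $A$ be the complement of $B$, which is upper. Since $v_0$ is not kept, \eqref{eq:gen} shows that nothing is below $v_0^+$ and nothing is above $v_0^-$. Lemma~\ref{lem:force} now gives $v_0^+\,T\,v_0^-$. This contradiction proves the claim.

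\emph{A successor function.} Every rational $x$ is the key of a kept node. Otherwise a halting node with key $x$ would clash with no kept node, and would be kept by the claim with $k=0$. Let $f(x)$ be the common value of the kept nodes with key $x$. Then $f(x)>x$. By the claim again, for $z>x$ the node $(s,x,x,x,x,z)$ is kept exactly when $z=f(x)$. So $f$ can be computed with an oracle for $T$, by searching through the rationals.

\emph{The simulation.} Put $r_0=0$ and $r_{j+1}=f(r_j)$. This sequence is strictly increasing. Given $n$, start at the configuration $(1,r_0,r_n,r_0,r_0)$. Repeatedly turn the current configuration into a node by giving it the value $f(\text{key})$, and pass to its next configuration. This produces nodes $v_0,v_1,\ldots$, none of which clashes with a kept node.

Read $a_i=r_j$ and $b_i=r_l$ as saying that counter $i$ holds $l-j$. Then $a_i=b_i$ iff the counter is zero, and each of the three replacement rules has the intended effect on the counter. So the sequence reaches a halting node iff $n\in H$.

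If $n\in H$, the claim, applied backwards from the halting node, shows that all nodes of the sequence are kept. Hence $v_0^+\,T\,t$. Conversely, suppose that $v_0^+\,T\,t$. By \eqref{eq:gen}, there is a path of kept nodes from $v_0$ to a halting node. Kept nodes do not clash, so each node on the path follows its predecessor, and each has the value prescribed by $f$. The path is therefore $v_0,v_1,\ldots$, and $n\in H$.

Thus $n\in H$ iff $v_0^+\,T\,t$, and $v_0$ can be computed from $n$ with an oracle for $T$.
\end{proof}

Since $x\,T\,y$ iff $y\notin\omega_T(\{x,y\})$, no algorithm evaluates winnow under the revised preferences, even on databases with two tuples. The operators covered by the theorem do exist, and the halting problem is the exact level of difficulty.

\begin{proposition}\label{prop:exist}
The ERO language has a minimal operator that satisfies all eight postulates and always returns a computably enumerable relation.
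\end{proposition}
\begin{proof}
Fix an effective enumeration of all pairs of tuples. Starting with $S=\emptyset$, go through the pairs of $P$ in that order, and add each one to $S$ if $R\cup S$ stays acyclic. Let $P\circ R=\TC(R\cup S)$ for the limit set $S$. Each test is decidable, so this relation is computably enumerable. It is an SPO, because a cycle would appear at a finite stage. No further pair of $P$ can be added without a cycle, so both conditions of Lemma~\ref{lem:char} hold. Inclusion and vacuity are immediate.

If $R\subseteq R'$ and $R'\cup S$ is acyclic, then by induction the run for $R'$ accepts exactly the same pairs. So $P\circ R'=\TC(R'\cup S)=\TC((P\circ R)\cup R')$, which gives superexpansion and subexpansion.
\end{proof}

\section{Iterating preference revision}

To serve as the input of another revision, a result has to stay in the language. The operator of Theorem~\ref{th:comp} and the operator $\star$ both have this property. The latter is particularly cheap to iterate.

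\begin{proposition}
Let $P,R_1,\ldots,R_n$ be SPOs given by quantifier-free ERO formulas. Then $(\cdots(P\star R_1)\star\cdots)\star R_n$ is defined by a universal formula that can be built in polynomial time. Deciding whether a given pair belongs to it is in coNP, with the formulas as part of the input.
\end{proposition}
\begin{proof}
In the definition of $P\star R$, the relation $P$ occurs once, and it occurs positively. So each revision adds one block of universal quantifiers and three copies of the revising formula, and all the quantifiers can be moved to the front. Nonmembership is then an instance of satisfiability for quantifier-free ERO formulas, which is in NP \cite[Proposition 1]{Ch07}.
\end{proof}

One might hope to recover superexpansion by moving to a weaker or a different constraint language. For closed operators this fails in every decidable language with an infinite domain.

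\begin{theorem}\label{th:arith}
Let $M$ be an infinite structure whose constraint language has a closed minimal operator satisfying superexpansion. Then a copy of $(\mathbb N,+,\times)$ is definable in $M$, and the first-order theory of $M$ is undecidable.
\end{theorem}
\begin{proof}
Let $T=P\circ R$ and $x\,P\,y$, and suppose that $(y,x)\notin T$. Since $T$ is definable, Lemma~\ref{lem:force} applies to $A=\{u:u\,T^{=}\,x\}$ and $B=\{v:y\,T^{=}\,v\}$, and gives $x\,T\,y$. So every pair of $P$ is either kept or reversed.

Given a definable graph $(V,\to)$, let $T=P_V\circ R_V$ and $S=\{v:v^+\,T\,v^-\}$. The set $S$ is definable and induces an acyclic subgraph. By Lemma~\ref{lem:char}(a), $T$ is generated by $R_V$ and the pairs $(v^+,v^-)$ with $v\in S$. If $v\notin S$, then $v^-\,T\,v^+$, so $S\cup\{v\}$ contains a cycle. Hence:
\begin{enumerate}
\item[(i)] Every definable graph has a definable maximal acyclic set of nodes.
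\item[(ii)] Reachability in a definable acyclic graph is definable. Indeed, in that case $S=V$, and $w$ is reachable from $v$ iff $v^+\,T\,w^-$.
\end{enumerate}

Apply (i) to the following graph. Its nodes are the pairs $(a,b)$ of distinct elements of $M$. It has the arcs $(a,b)\to(b,c)$, and arcs in both directions between distinct nodes that agree in the first or in the second component. Its acyclic sets are exactly the graphs of injective partial functions without cycles. We obtain a maximal such function $f$ that is definable.

The function $f$ partitions $M$ into paths, possibly of one element. If all of them were finite, there would be at least two, and we could extend $f$ by joining the end of one to the start of another. So some path is infinite. Replacing $f$ by its inverse if necessary, we find an infinite sequence $c,f(c),f^2(c),\ldots$ of distinct elements. By (ii) it forms a definable set, which we identify with $\mathbb N$. The successor function is $f$.

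Now $k+m=n$ iff $(m,n)$ is reachable from $(0,k)$ along the arcs $(i,j)\to(i+1,j+1)$. Likewise $km=n$ iff $(k,m,n)$ is reachable from $(k,0,0)$ along the arcs $(k,i,j)\to(k,i+1,j+k)$. Both graphs are acyclic, so two more applications of (ii) define addition and multiplication.

These definitions use finitely many constants. Consider the arithmetical sentences that hold for every choice of those constants under which the definitions yield a model of Robinson arithmetic. They form a consistent extension of Robinson arithmetic, which would be decidable if the theory of $M$ were. No such extension is decidable \cite{TMR53}.
\end{proof}

The theorem applies, for example, to pure equality constraints, to linear constraints over the rationals or the integers, and to polynomial constraints over the reals. It does not assume that the operator is computable.

\section{Related work}\label{sec:related}

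The framework and the closeness order come from \cite{CS05}. Chomicki \cite{Ch07} extends the sufficient conditions of that paper to interval orders and to Pareto composition. Neither paper constructs a revision when the composition is cyclic. Mindolin and Chomicki \cite{MC11} study minimal \emph{contraction}, in which given pairs are removed and none are added. For infinite relations, their algorithm assumes that the removed relation is finitely stratifiable.

Lemma~\ref{lem:star} has a close predecessor in combinatorics. Chatel, Pilaud and Pons \cite[Lemma 13]{CPP19} consider relations on $\{1,\ldots,n\}$ whose increasing and decreasing parts are both transitive, and prove that their ``transitive decreasing deletion'' makes such a relation transitive. That operation is $P\star R$ in the special case where $R$ is increasing and $P$ is decreasing. Section 3 removes this restriction and uses the operation to describe all minimal revisions.

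Postulates for preference change go back to Hansson \cite{Han95}. The closest axiomatic work is that of Haret and Wallner \cite{HW21}, who revise a chain on a finite set by an SPO. Our superexpansion and subexpansion correspond to their postulates $P_3$ and $P_4$, except that we require the former only when the expansion is consistent. This weakening makes the negative results stronger. Their operators add comparisons greedily along a ranking, and Proposition~\ref{prop:exist} is an infinite version of that familiar construction. What is new in Theorem~\ref{th:comp} is a way to stop after finitely many steps while keeping both minimality and subexpansion.

Klumpp and Ribeiro \cite{KR24} study the computability of AGM contraction in non-finitary logics. They show that uncomputable contraction functions \emph{exist}, and they construct computable, fully rational ones for linear temporal logic. In Theorem~\ref{th:noncomp}, by contrast, \emph{every} operator with the stated properties is noncomputable, and a single input witnesses this for all of them.

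Three devices in our proofs are standard: splitting a node into an edge, representing a counter by two pointers that only move forward, and defining arithmetic by transitive closure.

\section{Conclusions and future work}

Minimal change alone can be achieved in every constraint language, by one first-order formula. For equality and rational-order constraints it can be combined effectively with seven of the eight AGM postulates. Superexpansion forces undecidable results.

Several questions remain. The algorithm of Theorem~\ref{th:comp} enumerates formulas and is not meant to be efficient, and the true cost of subexpansion is unknown. The orders in Theorem~\ref{th:noncomp} use the order of $\mathbb Q$ and compare different attributes. We do not know whether undecidable results can also be forced by equality constraints alone, or by formulas that compare each attribute only with itself. It would also be interesting to know whether Theorem~\ref{th:io} has an analogue for semiorders.

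\end{document}
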